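# Noise-Tolerant Mergeable Sketches Are Moments Plus a Weighted Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A mergeable sketch summarizes a dataset so that the summaries of its parts can be combined by a commutative, associative operation. We characterize what such sketches can learn from i.i.d. data with background noise. Consider any task over a finite class $\mathcal Q$ of distributions. Suppose that $s$-bit mergeable sketches solve it from $n$ points whenever a fixed fraction of the points comes from an arbitrary known distribution. Then the task is also solved by a weighted random sample of $O(s)$ points together with $O(\log|\mathcal Q|)$ non-adaptive moments, each known only to accuracy $1/\mathrm{poly}(n,\log|\mathcal Q|)$. Conversely, on a finite domain an additive sketch can collect both. The noise assumption is unnecessary for classes with bounded density ratios, and it cannot be dropped in general.

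We then find how much data a density sketch needs in order to beat a random sample. Let the data lie on an unknown affine subspace of fixed dimension in $\mathbb R^d$, inside a cube of suitable polynomial side, with unit Gaussian noise and a fixed fraction of uniform background points. Let the target total variation error $\varepsilon$ satisfy $\ln d\ll\ln(1/\varepsilon)\ll d$. The threshold is
$$n=\exp\big((2+o(1))\sqrt{d\ln(1/\varepsilon)}\big).$$
Below it, a uniform random sample of $\varepsilon^{-2+o(1)}$ bits has the optimal exponent among all mergeable sketches. On crossing it, the size drops to $\varepsilon^{-o(1)}$. Our bounds do not charge for shared randomness or computation.

## 1 Introduction

Data collected on many devices must often be summarized before anyone has seen all of it. The summaries should be small, should merge in any order, and should retain enough about the distribution to generate synthetic data. A uniform random sample does all of this, so it is the baseline that any other proposal has to beat.

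Desai, Coleman and Shrivastava [1] proposed Density Sketches, which store a histogram in a count sketch and sample from its heavy bins. Their sketches beat random samples on datasets of dimension 3 to 28. On a dataset of dimension 254 they were worse at covariance estimation. The authors suggest that abundant data and low-dimensional structure can offset the dimension. This raises two questions about the whole approach. What can a mergeable sketch know that a random sample does not? How much data does it need before that knowledge helps?

**Our contribution:** We answer both questions for data with background noise, which we call *clutter*. The answers cover every sketch with a commutative and associative merge, whatever its encoding and decoder.

**A normal form for mergeable learning.** Over a finite class, every clutter-tolerant $s$-bit sketch can be replaced by $O(s)$ sampled points and a few approximate moments (Theorem 1). Both are specified before any data are seen. The replacement reproduces the law of the sketch's entire state up to small error, so it applies to every task. The underlying fact is that all but a few data points can be exchanged for synthetic ones with little effect on the sketch (Theorem 2).

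**A sharp threshold for beating a random sample.** For data on a hidden subspace with Gaussian noise and uniform clutter, a random sample remains optimal over a superpolynomial range of data sizes. The optimal size then collapses. We locate this point, including the constant in the exponent (Theorem 3). A one-pass algorithm that may use the order of arrival needs only $\mathrm{poly}(1/\varepsilon)$ points, so the cost comes from mergeability.

**Limits of the normal form.** Parity problems show that the bound on the number of retained points is nearly sharp, and that some assumption such as clutter is necessary (Theorem 4).

## 2 Background

### 2.1 Mergeable and additive sketches

An *$s$-bit mergeable sketch* uses a public random seed to choose a commutative monoid $(M,\oplus)$ with $|M|\le2^s$, a map $\varphi:\mathcal X\times[0,1]\to M$, and a decoder. Its state is
$$S=\varphi(X_1,U_1)\oplus\cdots\oplus\varphi(X_n,U_n),$$
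where the $U_i$ are independent uniform coins. The decoder sees $S$ and the seed. The sketch is *additive* if $M$ is a group. We assume $s\ge1$, that $\mathcal X$ is standard Borel, and that all maps are jointly measurable.

Count sketches [2], RACE [3] and the counter array of a Density Sketch are additive. Selecting heavy bins from the final array is part of decoding. A uniform sample is mergeable: give each point a random priority and keep those of smallest priority. The broader definition of Agarwal et al. [4] also allows states that depend on the order of merging. We do not cover those.

### 2.2 Normal forms for streaming algorithms

Feldman et al. [5] turn deterministic streaming computations of symmetric functions into distributed ones. Li, Nguyen and Woodruff [6] turn turnstile algorithms that work on very long streams into linear sketches. Jiang, Liu and Yu [7] obtain a version for smooth problems on streams of polynomial length, and Kallaugher and Price [8] give separations for restricted streams. These results concern worst-case inputs. Ours concerns i.i.d. inputs, and it also constrains linear sketches, because the normal form has no access to exact sums.

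### 2.3 Statistical queries and memory bounds

An approximate moment is a statistical query in the sense of Kearns [9]. The closest earlier simulation that we know is due to Steinhardt, Valiant and Wager [10]. They simulate protocols that send $s$ bits per point by queries whose tolerance is exponentially small in $s$. For mergeable sketches we obtain inverse polynomial tolerance, at the price of $O(s)$ raw points.

Barnes, Han and Özgür [11] bound the Fisher information in a short message. Garg, Kothari, Liu and Raz [12] prove a streaming memory bound of $\Omega(d^2/\varepsilon)$ for learning noisy parities from subexponentially many samples, and conjecture $\Omega(d^2/\varepsilon^2)$.

Our proof starts from the superadditivity of information, which is familiar from information complexity [13] and is related to entropy increments of random walks [14]. Hiding a one-dimensional instance along a random direction follows Diakonikolas, Kane and Stewart [15].

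### 2.4 Compressive learning

Compressive learning fits a model to random Fourier moments [16, 17]. For mixtures of $k$ Gaussians, the guarantees of [16] range from size exponential in $d$ at separation of order $\sqrt{\log k}$ to polynomial size at separation of order $\sqrt{d\log k}$. Our additive construction uses their idea of randomly compressing a wide-kernel mean embedding. Gaussian components with uniform clutter are a standard clustering model [18].

## 3 Moment-and-Sample Procedures

### 3.1 Notation

We write $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$ and $h^2(p,p')=\int(\sqrt{dp}-\sqrt{dp'})^2$. Recall that $\mathrm{TV}(p^{\otimes n},p'^{\otimes n})\le\sqrt n\,h(p,p')$. Inequalities such as $p\ge\alpha\mu$ are between measures. The standard Gaussian on $\mathbb R^d$ is $\gamma_d$.

For a fixed seed, $S_p$ denotes the law of the state on $n\ge2$ independent points from $p$. A *task* assigns a set of acceptable answers to each $q$ in a class $\mathcal Q$.

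### 3.2 Definition

A *moment-and-sample procedure* with parameters $(K,n,m,\tau)$ uses a random seed to fix functions $f_1,\dots,f_m:\mathcal X\to[-1,1]$ and a weight $w:\mathcal X\to[0,1]$. When the data law is $p$, it receives two things.

1. **Moments.** It receives numbers $y_l$ with $|y_l-\int f_l\,dp|\le\tau$. An adversary chooses them before the sample is drawn.
2. **A weighted sample.** Each of $n$ independent points $X_i\sim p$ is retained with probability $w(X_i)$. The procedure sees the retained points and their indices. It fails if more than $K\ge1$ points are retained.

### 3.3 Constructing a procedure from a sketch

**Intuition:** An $s$-bit sketch of many clutter points carries little information about any one of them. So for most $x$, inserting $x$ into that sketch looks like inserting one more clutter point. Call the remaining points *visible*. They are rare enough to store.

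The invisible points can still matter in aggregate. Since the merge is commutative, we may pretend that each was inserted into a sketch of clutter alone. Its effect is then a feature vector that does not depend on the unknown distribution, and only the mean of these vectors matters.

**Algorithm 1: Simulating a mergeable sketch**

1. From the sketch and the clutter law, compute the visible set $A$ and the feature map $\Phi$.
2. Query a few projections of the mean of $\Phi$. Choose any model $p'$ consistent with the answers.
3. Retain the data points in $A$.
4. Replace every other point by a fresh draw from $p'(\cdot\mid A^c)$.
5. Run the original sketch and decoder on the resulting dataset.

## 4 Analysis

We state the main theorem first, followed by the replacement theorem behind it and two applications. All proofs are in Appendix A.

**Theorem 1 (Main Theorem).** *Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$. Consider a task over a finite class $\mathcal Q$ with $|\mathcal Q|\ge2$. Assume one of the following.*

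- **(a) Bounded ratios.** *Some distribution $\mu$ satisfies $\alpha\mu\le q\le\mu/\alpha$ for all $q\in\mathcal Q$, and an $s$-bit mergeable sketch solves the task from $n$ points of $q$ with failure probability at most $\delta$.*
- **(b) Clutter tolerance.** *For every distribution $\mu$, some $s$-bit mergeable sketch, which may depend on $\mu$, solves the task from $n$ points of $(1-\alpha)q+\alpha\mu$ with failure probability at most $\delta$.*

*Then a moment-and-sample procedure with parameters $(K,n,m,\tau)$ solves the task with failure probability at most $2\delta$, where*
$$K=O(s),\qquad m=O(\log|\mathcal Q|),\qquad 1/\tau=O\big(n^{3/2}\sqrt{\log(n|\mathcal Q|)}\big).$$
*In case (b), such a procedure exists for data from $(1-\alpha')q+\alpha'\mu_0$, for each fixed $\alpha'\in[0,\alpha)$ and each known $\mu_0$.*

*Conversely, let $\mathcal X$ be finite. Any $(K,n,m,\tau)$ procedure with failure probability at most $\delta$ can be implemented, with failure probability at most $2\delta$, by an additive sketch that uses $N=O(n+\tau^{-2}\log 2m)$ points and $O(K\log(N|\mathcal X|)+m\log N)$ bits.*

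*The implied constants depend only on $\alpha,\alpha'$ and $\delta$.*

**Interpretation:** Under either assumption, and up to a polynomial change in the amount of data, memory beyond $O(\log|\mathcal Q|)$ counters is useful only for holding a weighted sample. The theorem places no smoothness or dimension condition on the class, and no condition on the task.

In the next theorem we fix the seed and regard a pair $(x,u)$ as a single point, so that $\varphi$ is deterministic. No model class is involved.

**Theorem 2 (Replacing real points by synthetic points).** *For each $\alpha\in(0,1)$ there is a constant $C$ with the following property. For every $s$-bit mergeable sketch, distribution $\mu$, integer $n\ge2$ and real $T\ge8$, there are a set $A$ and a map $\Phi$ into a finite-dimensional Euclidean space with*
$$\mu(A)\le\frac{Cs\ln n}{n\ln T},\qquad \sup\|\Phi\|^2\le CT,\qquad \int\|\Phi\|^2d\mu\le\frac{CTs\ln n}{n},$$
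*such that the following holds for all distributions $p,p'\ge\alpha\mu$.*

*Let $p^\sharp$ be the law of a point that is drawn from $p$ and, if it falls outside $A$, is replaced by a draw from $p'(\cdot\mid A^c)$. Then*
$$\mathrm{TV}(S_p,S_{p^\sharp})\le n\Big\|\int\Phi\,d(p-p')\Big\|+\frac1n,\tag{1}$$
$$\mathrm{TV}(S_p,S_{p'})\le2n\Big\|\int\Phi\,d(p-p')\Big\|+\Big(n\int_A(\sqrt{dp}-\sqrt{dp'})^2\Big)^{1/2}+\frac1n.\tag{2}$$

**Interpretation:** The same $A$ and $\Phi$ work for all $p$ and $p'$. Inequality (1) justifies Algorithm 1. Inequality (2) says that a sketch can distinguish two laws only through the moments or through the visible points. Raising $T$ shrinks the sample and demands more accurate moments.

For the density estimation problem, fix an integer $r\ge1$ and $\alpha\in(0,1)$. Let $\mathsf U$ be uniform on $[-R,R]^d$. Let $\mathcal P$ consist of all laws
$$p=(1-\alpha)\,\nu*\gamma_d+\alpha\mathsf U,$$
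where $\nu$ is any distribution on $[-R,R]^d$ supported in some affine subspace of dimension $r$. Call a method *$\varepsilon$-accurate* if, for every $p\in\mathcal P$, it outputs a distribution within total variation $\varepsilon$ of $p$ with probability at least $2/3$.

**Theorem 3 (When a sketch beats a random sample).** *Let $d\to\infty$ with $d^3\le R\le d^{O(1)}$. Put $\lambda=\ln(1/\varepsilon)$, and assume $\ln d=o(\lambda)$ and $\lambda=o(d)$. Fix $\eta>0$.*

1. *If $\varepsilon^{-2-\eta}\le n\le\exp((2-\eta)\sqrt{d\lambda})$, the smallest $\varepsilon$-accurate mergeable sketch has $\varepsilon^{-2+o(1)}$ bits. A uniform random sample attains this size.*
2. *If $\exp((2+\eta)\sqrt{d\lambda})\le n\le e^d$, there is an $\varepsilon$-accurate additive sketch with $d^{O(1)}=\varepsilon^{-o(1)}$ bits.*
3. *There is an $\varepsilon$-accurate one-pass algorithm, whose state depends on the order of arrival, with $d^{O(1)}$ bits of state and $n=\varepsilon^{-O(1)}$.*

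**Interpretation:** The transition is all or nothing. Throughout the first range, more data does not improve the exponent $2$. On crossing the threshold, the exponent becomes $0$.

Finally, let $\mu$ be uniform on $\mathbb F_2^d$, let $\chi_a(x)=(-1)^{\langle a,x\rangle}$ for $a\ne0$, and let $0<\varepsilon\le1/2$.

**Theorem 4 (Sharpness and necessity).** *Let $d\to\infty$, and require failure probability at most $1/4$.*

1. *A mergeable sketch that identifies $a$ from $n\le2^{d/4}$ points of $(1+\varepsilon\chi_a)\mu$ has $\Omega(d^2/(\varepsilon^2\ln n))$ bits.*
2. *Put $q_{a,0}=(1+\chi_a)\mu$ and $q_{a,1}=(1-\varepsilon)q_{a,0}+\varepsilon\mu$. A $d^2$-bit mergeable sketch identifies $b$ from $O(d+1/\varepsilon)$ points of $q_{a,b}$. Every moment-and-sample procedure for this task with $n+m/\tau^2=o(2^d)$ has $K=\Omega(1/\varepsilon)$.*

**Interpretation:** In part 1, a sample of $O(d/\varepsilon^2)$ points identifies $a$ and occupies $O(d^2/\varepsilon^2)$ bits. So the bound on $\mu(A)$ is sharp up to the factor $\ln n$. Up to the same factor, the bound conjectured in [12] holds for mergeable sketches. Part 2 shows that Theorem 1 is false without an assumption such as (a) or (b), because exact algebra can exploit clean data.

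## 5 Discussion: Curse of Dimensionality

The distributions in Theorem 3 have as much structure as one could hope for. The lower bound already holds when the hidden subspace is a line, and an accurate model takes only $d^{O(1)}$ bits to describe. A streaming algorithm can find the line first and measure along it afterwards. A mergeable sketch must fix its features in advance, and it pays for this with $\exp((2+o(1))\sqrt{d\lambda})$ points or with the memory of a random sample. In this model, the hope expressed in [1] that abundant data offsets dimension is correct, and Theorem 3 gives the amount required.

Our lower bound uses the clutter, and we do not claim the same threshold without it. We also do not treat curved or noise-free manifolds. The constructions use large shared seeds and exhaustive decoding, so they establish statistical limits and are not practical algorithms.

## 6 Conclusion

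For finite classes with clutter tolerance or bounded density ratios, mergeable learning reduces to non-adaptive moments and a weighted sample with $O(1)$ points per bit of sketch. The reduction is precise enough to locate the amount of data at which density sketches overtake random sampling on noisy subspace data with clutter.

## Appendix A

### A.1 Theorem 2: replacing real points

Constants depend only on $\alpha$. Put $\beta=\alpha/2$ and $L=\lceil2\log_2n\rceil$. Choose $n_0$ so that $e^{-\beta(n-1)/8}\le n^{-3}$ for $n>n_0$. Let $k=\lfloor\beta(n-1)/(2L)\rfloor$ if $n>n_0$, and $k=0$ otherwise. In both cases $k+1\ge cn/\ln n$.

**The visible set.** Let $B$ be the sketch of $k$ independent points from $\mu$, and let $Y\sim\mu$ be independent of them. Let $P_x$ be the law of $B\oplus\varphi(x)$ and $P$ the law of $B\oplus\varphi(Y)$. Define $D(x)=\mathrm{KL}(P_x\|P)$.

The $k+1$ points in $B\oplus\varphi(Y)$ are independent, so their mutual informations with this state sum to at most $\ln|M|\le s$. By commutativity these informations are equal. Hence
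$$\int D\,d\mu=I\big(Y;B\oplus\varphi(Y)\big)\le\frac{s}{k+1}\le\frac{Cs\ln n}{n}.\tag{3}$$
Set $A=\{x:D(x)>(\ln T)/8\}$. Markov's inequality gives the bound on $\mu(A)$.

If $\mu(A)>1/2$, enlarge $A$ to the whole space and set $\Phi=0$. This at most doubles $\mu(A)$. Then $p^\sharp=p$, and both conclusions are immediate. From now on assume $\mu(A)\le1/2$.

**The features.** Fix $x\notin A$. Since $D(x)$ is finite, the ratio $\ell_x=dP_x/dP$ exists. Put
$$\bar\ell_x=\ell_x\mathbf 1\{\ell_x\le T\},\qquad\omega(x)=P_x(\ell_x>T).$$
We have $D(x)=\mathbb E_P\,\psi(\ell_x)$, where $\psi(t)=t\ln t-t+1\ge0$. On $[0,T]$, the bound $\psi''\ge1/T$ gives $\psi(t)\ge(t-1)^2/(2T)$. For $t>T$, we have $\psi(t)\ge1+t(\ln T)/2$. Therefore
$$\mathbb E_P(\bar\ell_x-1)^2\le2TD(x),\qquad\mathbb E_P\bar\ell_x^2\le T,\qquad\omega(x)\le\frac{2D(x)}{\ln T}\le\min\{D(x),\tfrac14\}.\tag{4}$$

Let $B_1,\dots,B_L$ be independent copies of $B$, independent of $Y$. The indicators
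$$J_j=\mathbf 1\{\ell_x(B_j\oplus\varphi(x))>T\}$$
are independent, each with mean $\omega(x)$. Define
$$\Phi_0(x)=\sum_{j=1}^LJ_1\cdots J_{j-1}\,\bar\ell_x(B_j\oplus\varphi(Y))-1.$$
We regard this random variable as a vector in the finite-dimensional space $L^2$ of the law of $(B_1,\dots,B_L,\varphi(Y))$. Put $\Phi_0=0$ on $A$.

By independence and (4), the $j$th summand has norm at most $\sqrt T\,\omega(x)^{(j-1)/2}$. It follows that
$$\|\Phi_0(x)\|\le3\sqrt T,\qquad\|\Phi_0(x)\|\le\sqrt{2TD(x)}+2\sqrt{T\omega(x)}\le4\sqrt{TD(x)}.$$
Define $\Phi=\big(\Phi_0,\,4\alpha^{-1}\sqrt T\,\mathbf 1_A\big)$. Both bounds on $\Phi$ now follow from (3) and the bound on $\mu(A)$.

**Laws that agree on $A$.** We claim that if $p_0,p_1\ge\beta\mu$ agree on $A$, then
$$\mathrm{TV}(S_{p_0},S_{p_1})\le\frac n2\Big\|\int\Phi_0\,d(p_1-p_0)\Big\|+\frac1n.\tag{5}$$
Let $\sigma=p_1-p_0$ and $p_t=p_0+t\sigma$, and take any $F:M\to[-1,1]$. By symmetry of the state in the data,
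$$\frac d{dt}\mathbb E_{p_t}F(S)=n\int\mathbb E\,F(S^-\oplus\varphi(x))\,\sigma(dx),\tag{6}$$
where $S^-$ is the sketch of $n-1$ points from $p_t$.

Write $p_t=\beta\mu+(1-\beta)q_t$, and label each of these points by its component. By the Chernoff bound, at least $Lk$ points have label $\mu$, except with probability at most $n^{-3}$. Condition on any such labelling. Then
$$S^-=B_1\oplus\cdots\oplus B_L\oplus Z,$$
where the $B_j$ are as above and $Z$ is independent of them and of $Y$.

For $x\notin A$, multiply $F(S^-\oplus\varphi(x))$ by
$$1=\sum_{j=1}^LJ_1\cdots J_{j-1}(1-J_j)+J_1\cdots J_L.$$
In the $j$th term, condition on $Z$ and on all $B_i$ with $i\ne j$. What remains is a function of $B_j\oplus\varphi(x)$, whose law is $\ell_xP$. Changing measure gives
$$\mathbb E\big[F(S^-\oplus\varphi(x))J_1\cdots J_{j-1}(1-J_j)\big]=\mathbb E\big[F(S^-\oplus\varphi(Y))J_1\cdots J_{j-1}\bar\ell_x(B_j\oplus\varphi(Y))\big].$$
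The last term contributes at most $\omega(x)^L\le n^{-4}$. Summing over $j$,
$$\Big|\mathbb EF(S^-\oplus\varphi(x))-\mathbb E\big[F(S^-\oplus\varphi(Y))(1+\Phi_0(x))\big]\Big|\le n^{-4}.$$

The measure $\sigma$ lives on $A^c$, has total mass zero, and satisfies $\|\sigma\|_1\le2$. Integrating against $\sigma$ removes the constant $1$. By Cauchy–Schwarz, the derivative (6) is then at most
$$n\Big\|\int\Phi_0\,d\sigma\Big\|+2n(n^{-4}+n^{-3})$$
in absolute value. Integrating over $t\in[0,1]$ and taking half the supremum over $F$ proves (5).

**General laws.** Let $\Delta=|p(A)-p'(A)|$. If $\Delta>\alpha/4$, the last coordinate of $\Phi$ makes (1) and (2) trivial. Otherwise put $\rho=p(A^c)/p'(A^c)$. Since $p'(A^c)\ge\alpha/2$, we have $\rho\ge1/2$. Thus
$$p^\sharp=p|_A+\rho\,p'|_{A^c}\ge\beta\mu,$$
and $p^\sharp$ agrees with $p$ on $A$. Because $|1-\rho|\,p'(A^c)=\Delta$,
$$\Big\|\int\Phi_0\,d(p-p^\sharp)\Big\|\le\Big\|\int\Phi_0\,d(p-p')\Big\|+3\sqrt T\Delta\le2\Big\|\int\Phi\,d(p-p')\Big\|.$$
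So (5) gives (1). Moreover,
$$h^2(p^\sharp,p')\le\int_A(\sqrt{dp}-\sqrt{dp'})^2+\frac{2\Delta^2}{\alpha},\qquad\sqrt{2n/\alpha}\,\Delta\le n\Big\|\int\Phi\,d(p-p')\Big\|.$$
Combining these with (1) and $\mathrm{TV}(S_{p^\sharp},S_{p'})\le\sqrt n\,h(p^\sharp,p')$ gives (2). ∎

**Averaging over coins.** In the remaining proofs, all laws are products of a law on $\mathcal X$ with the uniform law of the coin. We write
$$w(x)=\int_0^1\mathbf 1_A(x,u)\,du,\qquad\bar\Phi(x)=\int_0^1\Phi(x,u)\,du.$$
By Jensen's inequality, $\bar\Phi$ obeys the bounds on $\Phi$. The integral over $A$ in (2) becomes an integral weighted by $w$.

### A.2 Theorem 3: the lower bound

Throughout, $d$ is sufficiently large.

**A pair in one dimension.** Define $\Omega$ by $(1-\alpha)e^{-\Omega^2/2}=6\varepsilon$, so that $\Omega^2=2\lambda-O(1)$. Put $N=d^2$, $a=\pi/\Omega\le1$ and $t_j=(j-N/2)a$ for $0\le j\le N$. Let $u$ be uniform on these sites, and define
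$$\sigma=2^{-N}\sum_{j=0}^N(-1)^j\binom Nj\delta_{t_j},\qquad\nu_\pm=\tfrac12(|\sigma|+u\pm\sigma).$$
The $\nu_\pm$ are distributions with difference $\sigma$, and $|\hat\sigma(t)|=|\sin(ta/2)|^N$. Since $|\hat\sigma(\Omega)|=1$,
$$\|\sigma*\gamma_1\|_1\ge e^{-\Omega^2/2}.\tag{7}$$
For $|t|\le\Omega-1$, using $\Omega^2=o(d)$,
$$|\hat\sigma(t)|^2\le\cos^{2N}(a/2)\le e^{-Na^2/4}\le e^{-3d}.\tag{8}$$

By (8) and Plancherel's theorem, $\|\sigma*\gamma_1\|_2^2\le e^{-3d}+e^{-(\Omega-1)^2}=\varepsilon^{2-o(1)}$. Both densities $\nu_\pm*\gamma_1$ are at least $c/N$ on $[-Na/2,Na/2]$. The law $|\sigma|*\gamma_1$ is sub-Gaussian with variance proxy $Na^2/4+1$, so its mass outside this interval is at most $2e^{-N/4}$. Using $(\sqrt y-\sqrt z)^2\le|y-z|$ outside the interval, we obtain
$$H:=h^2(\nu_+*\gamma_1,\nu_-*\gamma_1)\le CN\|\sigma*\gamma_1\|_2^2+2e^{-N/4}\le\varepsilon^{2-o(1)}.\tag{9}$$

**Hiding the pair.** Let $Q=[-R,R]^d$ and $Q'=(1-1/d)Q$. Then $\mathrm{vol}(Q)\le4\,\mathrm{vol}(Q')$. Draw $z$ uniformly from $Q'$ and $v$ uniformly from the unit sphere. Push $\nu_\pm$ forward by $t\mapsto z+tv$.

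Since $R/d\ge d^2$, the atoms lie in $Q$ at distance at least $d$ from its boundary. They therefore define laws $p_\pm\in\mathcal P$, each with mass at most $2de^{-d^2/2}$ outside $Q$.

By (7), $\mathrm{TV}(p_+,p_-)\ge3\varepsilon$. An $\varepsilon$-accurate sketch thus distinguishes the two laws with probability at least $2/3$. Averaging over $z$, $v$ and the seed,
$$\mathbb E\,\mathrm{TV}(S_{p_+},S_{p_-})\ge1/3.\tag{10}$$

For each seed, apply Theorem 2 with $\mu=\mathsf U$ and $T=8$. The resulting $w$ and $\bar\Phi$ do not depend on $(z,v)$. Since $n\le e^d$, the region outside $Q$ contributes $o(1)$ to (2).

**The sample term.** Adding the common clutter density can only decrease the Hellinger integrand. Without clutter, the integrand is a translate by $z$ of a function with integral at most $H$. Averaging over $z$ gives
$$\mathbb E\,n\int_Qw\,(\sqrt{dp_+}-\sqrt{dp_-})^2\le4nH\int w\,d\mathsf U\le CHs\ln n.$$

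**The moment term.** The density of $p_+-p_-$ is $(1-\alpha)g_v(x-z)$, where
$$|\hat g_v(\xi)|^2=e^{-|\xi|^2}|\hat\sigma(\langle\xi,v\rangle)|^2.$$
We use the spherical cap bound $\Pr(|v_1|\ge t)\le2e^{-dt^2/2}$ [19]. Together with (8), it gives
$$\kappa:=\sup_\xi\mathbb E_v|\hat g_v(\xi)|^2\le e^{-3d}+2\sup_{y>0}e^{-y-d(\Omega-1)^2/(2y)}=e^{-3d}+2e^{-(\Omega-1)\sqrt{2d}}.$$
Thus $\kappa\le\exp(-(2-o(1))\sqrt{d\lambda})$.

Extend the integral over $z$ to $\mathbb R^d$, apply Plancherel's theorem to each coordinate of $\bar\Phi\mathbf 1_Q$, and average over $v$. This yields
$$\mathbb E\,n^2\Big\|\int_Q\bar\Phi\,d(p_+-p_-)\Big\|^2\le4n^2\kappa\int\|\bar\Phi\|^2d\mathsf U\le Cn\kappa s\ln n.$$

**Combining the terms.** Inequalities (2) and (10) imply $s(n\kappa+H)\ln n\ge c$. In the range of part 1,
$$n\kappa\le\exp(-(\eta-o(1))\sqrt{d\lambda})\le\varepsilon^2,$$
because $\lambda=o(d)$. Also $\ln n\le d=\varepsilon^{-o(1)}$. By (9), $s\ge\varepsilon^{-2+o(1)}$. ∎

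### A.3 Theorem 3: the upper bounds

**Nets.** For $0<t<1/2$, the class $\mathcal P$ has a $t$-net $\mathcal N_t\subset\mathcal P$ in total variation with
$$\ln|\mathcal N_t|\le(d+\ln(1/t))^{O(1)}.\tag{11}$$
This follows by moment matching, as in [20]. Move the origin to a point in the support of $\nu$, so that the support lies in a ball of radius $\rho=2R\sqrt d$. By Carathéodory's theorem, some distribution $\nu'$ on at most $(J+1)^r+1$ points of the support has the same moments as $\nu$ through degree $J$. For $\zeta=\nu-\nu'$,
$$\|\zeta*\gamma_d\|_1^2\le\int\frac{(\zeta*\gamma_d)^2}{\gamma_d}=\sum_{j\ge0}\frac{\|\int y^{\otimes j}d\zeta\|^2}{j!}\le4\sum_{j>J}\frac{\rho^{2j}}{j!}.$$
This is at most $t^2/4$ for some $J=O(\rho^2+\ln(1/t))$. Rounding the atoms and weights gives a $t/2$-cover of the size claimed. Choosing a member of $\mathcal P$ from each covering ball that meets $\mathcal P$ proves (11).

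**Part 1: a random sample.** Give each point a random priority in $\{1,\dots,n^3\}$. Clip it to $[-2R,2R]^d$, and record its cell in a grid aligned with $Q$, of mesh between $\varepsilon/(200d)$ and $\varepsilon/(100d)$. Keep the
$$k=\lceil C\varepsilon^{-2}\ln|\mathcal N_{\varepsilon/10}|\rceil$$
lexicographically smallest (priority, cell) pairs. By (11), $k\le n$, and this mergeable sketch has $\varepsilon^{-2-o(1)}$ bits. Priorities tie with probability at most $1/n$.

The decoder draws a uniform point in each stored cell. Absent ties, these are independent draws from a law $p_0$ within $\varepsilon/20$ of $p$. With probability at least $0.9$, the minimum-distance estimate [21] over a finite set $\mathcal N$ is within
$$3\min_{p'\in\mathcal N}\mathrm{TV}(p',p_0)+O\big(\sqrt{\ln|\mathcal N|/k}\big)$$
of $p_0$. With $\mathcal N=\mathcal N_{\varepsilon/10}$ and $C$ large, the result is within $\varepsilon$ of $p$.

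**Part 2: a separating kernel.** For $0<b<1/4$, let
$$G(x,x')=\exp\Big(-\frac{b|x-x'|^2}{1-4b}\Big),\qquad\|\zeta\|_G^2=\iint G\,d\zeta\,d\zeta.$$
Let $\zeta=\nu-\nu'$ be a difference of two admissible mixing distributions with $\|\zeta*\gamma_d\|_1\ge\varepsilon$. It lives in a ball of radius $\rho$ in an affine subspace of dimension $r'=2r+1$. Identify this subspace with $\mathbb R^{r'}$. Gaussian integration gives
$$\|\zeta*\gamma_d\|_G^2=(1-4b)^{d/2}\iint e^{-b|y-y'|^2}d\zeta\,d\zeta=\frac{(1-4b)^{d/2}}{(4\pi b)^{r'/2}}\int_{\mathbb R^{r'}}|\hat\zeta(\xi)|^2e^{-|\xi|^2/(4b)}d\xi.\tag{12}$$

We have $\|\zeta*\gamma_{r'}\|_1=\|\zeta*\gamma_d\|_1\ge\varepsilon$, and at most $\varepsilon/2$ of this norm lies outside a ball of radius $\rho+d$. Cauchy–Schwarz and Plancherel's theorem give
$$\int|\hat\zeta(\xi)|^2e^{-|\xi|^2}d\xi\ge\varepsilon^2d^{-O(1)}.$$
Now put $\Omega^2=2\lambda+C'\ln d$. Since $|\hat\zeta|\le2$, frequencies beyond $\Omega$ contribute at most half of this lower bound when $C'$ is large. Hence
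$$\int_{|\xi|\le\Omega}|\hat\zeta(\xi)|^2d\xi\ge\varepsilon^3.\tag{13}$$
Choose $b=\Omega/\sqrt{8d}=o(1)$. By (12) and (13), uniformly in $\zeta$,
$$\|\zeta*\gamma_d\|_G^2\ge\varepsilon^3\exp\Big(-(2+o(1))bd-\frac{\Omega^2}{4b}\Big)=\exp\big(-(2+o(1))\sqrt{d\lambda}\big).\tag{14}$$

**Part 2: the sketch.** Let $\mathcal N=\mathcal N_{1/\sqrt n}$ and $m=\lceil\ln|\mathcal N|\rceil+3$. Since $n\le e^d$, we have $m=d^{O(1)}$. The seed consists of independent centered Gaussian processes $\psi_1,\dots,\psi_m$ with covariance $G$ and continuous paths.

A point $x$ adds $\lfloor n\psi_l(x)\rfloor$ to counter $l$, modulo $1000mn^2$. This takes $d^{O(1)}$ bits. By Markov's inequality, the centered residues equal the true sums with probability at least $0.99$. Let $y\in\mathbb R^m$ be the vector of true sums divided by $n^2$, and write $\Psi p=(\int\psi_l\,dp)_l$. The decoder outputs $\hat p\in\mathcal N$ minimizing $\|y-\Psi\hat p\|$.

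Fix $p^*\in\mathcal N$ within $n^{-1/2}$ of $p$. Since $0\le G\le1$, sampling, rounding and replacing $p$ by $p^*$ each contribute $O(1/n)$ in mean square per coordinate. So with probability at least $0.9$ we have $\|y-\Psi p^*\|^2\le Cm/n$, and then
$$\|\Psi(\hat p-p^*)\|^2\le4Cm/n.\tag{15}$$

Suppose $p'\in\mathcal N$ has $\mathrm{TV}(p',p^*)\ge\varepsilon/2$. Then $\Psi(p'-p^*)\sim N(0,VI_m)$ with $V=\|p'-p^*\|_G^2$. By (14), $nV\to\infty$ uniformly in $p'$. The bound $\Pr(\chi_m^2\le tm)\le(et)^{m/2}$ shows that $p'$ satisfies (15) with probability at most $e^{-m}$.

A union bound excludes all such $p'$, except with probability $e^{-3}$. Thus $\mathrm{TV}(\hat p,p)\le\varepsilon/2+n^{-1/2}\le\varepsilon$ with probability greater than $2/3$.

**Part 3: using the order of arrival.** We first project onto a learned subspace, as in [22]. The matrix $\Sigma=\int yy^\top d\nu$ has rank at most $r+1$, and
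$$\mathbb E XX^\top=(1-\alpha)(\Sigma+I)+\alpha R^2I/3.$$
The first $d^{O(1)}\varepsilon^{-4}$ points and $d^{O(1)}$ bits of counters therefore estimate $\Sigma$ to operator norm error $t=c\varepsilon^2$ with probability at least $0.99$.

Let $W$ be the top $(r+1)$-dimensional eigenspace of the estimate. The compression of $\Sigma$ to $W^\perp$ has norm at most $2t$ and rank at most $r+1$. Hence
$$\int\mathrm{dist}(y,W)^2d\nu\le2(r+1)t.$$
For small $c$, projecting $\nu$ onto $W$ changes $\nu*\gamma_d$ by at most $\varepsilon/2$ in total variation.

Project the remaining points onto $W$. Their law is a Gaussian location mixture in dimension $r+1$, mixed with a known clutter law. The proofs of (11) and (13) apply to this class. Taking $b=1/8$ in the $(r+1)$-dimensional version of (12) gives the lower bound $c\varepsilon^3e^{-2\Omega^2}=\varepsilon^{7+o(1)}$. So the sketch of part 2, run on $\lceil\varepsilon^{-8}\rceil$ points, attains error $\varepsilon/2$. It returns a mixing distribution $\hat\nu$ on $W$, and we output $(1-\alpha)\hat\nu*\gamma_d+\alpha\mathsf U$. ∎

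### A.4 Theorem 4: parities

**Part 1.** Let $a$ be uniform among the nonzero vectors, and put $p_a=(1+\varepsilon\chi_a)\mu$. Fix a seed whose average success probability is at least $3/4$. Apply Theorem 2 with $\alpha=1/2$, $T=2^{d/4}$, $p=p_a$ and $p'=\mu$.

By Parseval's identity,
$$\mathbb E_a\Big\|\int\Phi\,d(p_a-\mu)\Big\|^2\le C2^{-3d/4}.$$
Each point carries at most $\varepsilon^2$ nats about $a$, so Fano's inequality forces $n\to\infty$. The right side of (1) therefore has mean $o(1)$. It follows that $n$ points from $p_a^\sharp$ identify $a$ with probability at least $3/4-o(1)$.

Since $|p_a(A)-\mu(A)|\le\varepsilon\min\{\mu(A),\mu(A^c)\}$,
$$\mathrm{KL}(p_a^\sharp\|\mu)\le\chi^2(p_a^\sharp\|\mu)\le2\varepsilon^2\mu(A).$$
Fano's inequality now gives $n\varepsilon^2\mu(A)\ge cd$. Theorem 2 gives $n\mu(A)\le Cs(\ln n)/d$, and the claim follows.

**Part 2.** The subspaces of $\mathbb F_2^d$ form a commutative monoid under addition, with at most $2^{d^2}$ elements. Store the span of the data. Under $q_{a,0}$ it is always a proper subspace. Under $q_{a,1}$ it is the whole space with probability at least $3/4$ after $O(d+1/\varepsilon)$ points.

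For the lower bound, fix the seed of a procedure and draw $a\ne0$ and $b$ uniformly. By Parseval's identity, the answers $y_l=\int f_l\,d\mu$ are admissible for both values of $b$, except for at most $m/\tau^2$ values of $a$. Put $W=\int w\,d\mu$. We use the fact that a binomial variable with mean at least $K+1$ exceeds $K$ with probability at least $1/2$.

Suppose first that $nW\ge2K+2$. By Parseval's identity, at most $4/W\le n$ values of $a$ have $|\int w\chi_a\,d\mu|>W/2$. For every other $a$, the expected number of retained points is at least $K+1$. The procedure then fails with probability at least $1/2$.

Suppose instead that $nW<2K+2$. Couple the two data laws by redrawing each point from $\mu$ with probability $\varepsilon$. The retained samples differ with probability at most $n\varepsilon(2W+W)\le6\varepsilon(K+1)$.

In both cases the average failure probability is at least $1/2-3\varepsilon(K+1)-o(1)$. Hence $K=\Omega(1/\varepsilon)$. ∎

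### A.5 Theorem 1 (Main Theorem)

**Reduction to a prior.** Let $p_q$ be the data law available to the procedure. It is $q$ in case (a) and $(1-\alpha')q+\alpha'\mu_0$ in case (b).

Procedures with given parameters can be mixed by means of the seed, and $\mathcal Q$ is finite. By the minimax theorem, it suffices to achieve average failure probability at most $3\delta/2$ under each prior $\pi$ on $\mathcal Q$, with parameters independent of $\pi$.

In case (a), put $\theta=0$ and $\tilde p_q=p_q$. In case (b), put
$$\mu=\mathbb E_\pi p_q,\qquad\theta=\frac{\alpha-\alpha'}{1-\alpha'},\qquad\tilde p_q=(1-\theta)p_q+\theta\mu.$$
Here $\tilde p_q=(1-\alpha)q+\alpha\mu_1$ for a distribution $\mu_1$ that does not depend on $q$.

In both cases, then, some $s$-bit sketch solves the task from $n$ points of $\tilde p_q$. Moreover, $\tilde p_q\ge c\mu$ for all $q$, and $\mathbb E_\pi p_q\le\mu/\alpha$.

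If $n\le8/\delta$, retain all points, replace each by a draw from $\mu$ with probability $\theta$, and run that sketch. Otherwise draw its seed and apply Theorem 2 with $T=4n$. This gives
$$n\int w\,d\mu\le Cs,\qquad\sup\|\bar\Phi\|\le C\sqrt n.$$

**The moments.** Put $z_q=\int\bar\Phi\,dp_q$ and $m=\lceil2\log_2|\mathcal Q|\rceil+2$. Draw independent standard Gaussian vectors $g_1,\dots,g_m$. A standard normal variable exceeds $1/2$ in absolute value with probability more than $1/2$. So with probability at least $3/4$,
$$\max_l|\langle g_l,z_q-z_{q'}\rangle|\ge\tfrac12\|z_q-z_{q'}\|\quad\text{for all }q,q'\in\mathcal Q.\tag{16}$$

Let $\Lambda=C'\sqrt{n\ln(n|\mathcal Q|)}$, and let $f_l$ be $\langle g_l,\bar\Phi\rangle/\Lambda$ clipped to $[-1,1]$. For large $C'$, the Gaussian tail bound and Markov's inequality show that, with probability at least $3/4$,
$$\Big|\Lambda\int f_l\,dp_q-\langle g_l,z_q\rangle\Big|\le\frac{\delta}{64n}\quad\text{for all }l\text{ and }q.\tag{17}$$

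Neither event involves the data, so we may draw the $g_l$ conditioned on both. Set $\tau=\delta/(64n\Lambda)$. Given the answers, choose any $q'\in\mathcal Q$ consistent with them. One exists, because the true $q$ is consistent. By (16) and (17),
$$\|z_q-z_{q'}\|\le2\Big(2\tau\Lambda+\frac{2\delta}{64n}\Big)=\frac{\delta}{8n}.\tag{18}$$

**The sample.** Use the weight $w$. Under the prior, the expected number of retained points is $O(s)$. By Markov's inequality, some $K=O(s)$ is exceeded with probability at most $\delta/4$.

Give each retained point $x$ a coin drawn uniformly from $\{u:(x,u)\in A\}$. Then overwrite each of the $n$ positions, independently with probability $\theta$, by a fresh point from $\mu$ and a fresh coin. The procedure now knows exactly which points of an i.i.d. sample from $\tilde p_q$ lie in $A$, and it knows their values.

Fill all other positions with draws from $\tilde p_{q'}(\cdot\mid A^c)$, and run the sketch and its decoder. The choice of $q'$ was made before the sample was drawn, so (1) applies. By (18), the simulated state is within total variation $\delta/8+1/n\le\delta/4$ of $S_{\tilde p_q}$. The average failure probability is at most $\delta+\delta/4+\delta/4$, as required.

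**The converse.** Take $N=\lceil C(n+\tau^{-2}\ln2m)\rceil$ points. Select each independently with probability $C'n/N$, where $C'$ is large and $C$ is larger still. Except with probability $\delta/4$, between $n$ and $N/2$ points are selected.

The unselected points add their values $f_l(x)$, rounded to multiples of $\tau$, to $m$ counters. By Hoeffding's inequality, the resulting averages are admissible answers except with probability $\delta/4$. Given the seed and the selection pattern, they are independent of the selected points.

Retain each selected point with probability $w(x)$. The procedure exceeds its cap with probability less than $1/2$, so the binomial fact in A.4 gives $n\int w\,dp<K+1$. By Markov's inequality, at most $K'=O(K)$ points are retained, except with probability $\delta/4$. We may assume $K'\le N$.

Embed $\mathcal X$ in a prime field whose order exceeds $\max(|\mathcal X|,K')$ by at most a factor of two. Store the numbers of selected and retained points, and the first $K'$ power sums of the retained points. Newton's identities recover the retained multiset, as in [23].

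The decoder places the retained points uniformly among the selected positions and keeps the first $n$ positions. By exchangeability, this is the weighted sample that the procedure requires. All stored quantities are sums, they occupy $O(K\log(N|\mathcal X|)+m\log N)$ bits, and the total failure probability is at most $2\delta$. ∎
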